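# LIMITS ON APPROXIMATING EMBEDDED GENERALIZED NETWORKS AND OTHER HEREDITARY SUBMATRICES

Claude

*Autonomous unpublished manuscript*

Finding a generalized network (GN) submatrix with the most rows plus columns is NP-hard. Brown, McBride and Wood deduced this from a dichotomy of Yannakakis for hereditary classes of 0–1 matrices. Assuming the Unique Games Conjecture, we strengthen both results to hardness of approximation. For every proper hereditary class of unbounded rank, it is NP-hard to guarantee any fixed fraction of the optimum above 24/25; the constant does not depend on the class. For GN submatrices the bound is 4/5. For matrices with at most one nonzero in each row and column it is 3/4, which matches a known algorithm. We also give a deterministic polynomial algorithm, requiring no conjecture, which finds a GN submatrix of at least 0.72 times the maximum size. The best earlier guarantee known to us is 3/5.

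*Key words:* Generalized Networks, Hereditary Matrix Classes, Computational Complexity, Approximation Algorithms, Unique Games

## 1. Introduction

A linear program can often be solved faster when much of its coefficient matrix is a *generalized network* (GN), that is, has at most two nonzeros in each column. Brown, McBride and Wood [3] proved that extracting a largest such submatrix is NP-hard. They also gave heuristics which came within a few percent of an upper bound, on average, on practical models. We ask how close an efficient method can be guaranteed to come.

A *line* of a matrix is a row or a column, and the *size* of a matrix is its number of lines. Matrices without rows or without columns are allowed. A class $Q$ of 0–1 matrices is *hereditary* if it is closed under permutation and deletion of lines. It is *proper* if it omits some matrix. Each fixed class defines a problem:

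$M(Q)$: Given an $m\times n$ 0–1 matrix $H$, find a submatrix in $Q$ of maximum size $\operatorname{opt}_Q(H)$.

Let $Q_s$ consist of the matrices with at most $s$ ones in each column, and let $Q_{s,s}$ consist of those with at most $s$ ones in each line. The problem $M(\mathrm{GN}_{R,C})$ of [3] is $M(Q_2)$. An algorithm has *ratio* $\alpha$ if it always returns at least $\alpha$ times the optimum.

Yannakakis [17] proved that, for proper hereditary $Q$, the problem $M(Q)$ is polynomial if the matrices of $Q$ have bounded rank and NP-hard otherwise. This is Theorem 1 of [3], and the GN case is its Corollary 1.

Less is known about approximation. The strong lower bounds of Lund and Yannakakis [13] for induced subgraphs of general graphs do not carry over, since keeping only the rows or only the columns already gives ratio 1/2. Kumar, Mishra, Devi and Saurabh [12] gave algorithms and APX-completeness results for several classes with finitely many forbidden patterns. The work closest to ours is that of Mishra [14], whose maximum one-sided 3-claw-free subgraph problem is $M(\mathrm{GN}_{R,C})$. Mishra shows that it is APX-hard, without an explicit constant, and obtains ratio 3/5. Hosseinian and Butenko [9] obtain ratio 3/4 for $M(Q_{1,1})$, which is the maximum dissociation set problem in bipartite graphs. The rows-only problem of [3] is a packing integer program of a kind already known to be very hard to approximate [4], and we do not treat it.

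Our lower bounds are reductions from Unique Games. We call a problem *UG-hard* if it is NP-hard provided that Khot's Unique Games Conjecture [10] holds. A proof of the conjecture has recently been announced [15]. Our arguments do not use it.

In Section 2 we show that ratios above 24/25 are UG-hard for every class on the hard side of Yannakakis's dichotomy. The same reduction gives 4/5 for GN, and a variant shows that the ratio of [9] is best possible. In Section 3 we obtain ratio 0.72 for GN.

## 2. Complexity

We study $M(Q)$ through a decision problem with a gap.

$D(Q,g,\varepsilon)$: Given an $n\times n$ matrix $H$, distinguish between
$$\operatorname{opt}_Q(H)\ge(1+g-\varepsilon)n\qquad\text{and}\qquad \operatorname{opt}_Q(H)\le(1+\varepsilon)n .$$

In the second case nothing is appreciably better than keeping every row and no column. If this problem is UG-hard for all small $\varepsilon>0$, then so is achieving any fixed ratio above $1/(1+g)$.

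**Theorem 1.** *For every sufficiently small $\varepsilon>0$, the problem $D(Q,g,\varepsilon)$ is UG-hard in each of the following cases:*

(a) *$Q$ is any proper hereditary class of unbounded rank, and $g=1/24$;*

(b) *$Q=Q_s$ for a fixed $s\ge1$, and $g=1/4$;*

(c) *$Q=Q_{s,s}$ for a fixed $s\ge1$, and $g=1/3$.*

Together with the algorithms of [17] and [9], this gives the following.

**Corollary 1.** *Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. For every proper hereditary $Q$, either $M(Q)$ is solvable exactly in polynomial time, or no polynomial algorithm has a fixed ratio above $24/25$. No polynomial algorithm for $M(\mathrm{GN}_{R,C})$ has a fixed ratio above $4/5$. The best polynomial-time ratio for $M(Q_{1,1})$ is exactly $3/4$.*

The proof has three stages. Lemmas 1 and 2 show that any proper class can enforce conditions of the form "do not select both this row and that column". Lemmas 3 and 4 use such conditions to turn one small symmetric matrix into a hardness gap. Finally we find a suitable small matrix for each class.

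### 2.1. Enforcing conflicts

For $k\ge0$ let $N=2^{k+1}$. Define the $N\times N$ matrix $B_k$ with rows $(u,a)$ and columns $(v,b)$ in $\mathbb F_2^k\times\mathbb F_2$, and with entries $u\cdot v+a+b \pmod 2$. The next lemma is a standard consequence of orthogonality.

**Lemma 1.** *Fix a 0–1 matrix $F$ and $\gamma>0$. For all large $k$, every submatrix of $B_k$ with at least $\gamma N$ rows and at least $\gamma N$ columns contains $F$, up to permutation.*

**Proof.** Replace each entry $h$ by $(-1)^h$. Rows with different $u$ are then orthogonal, and the two rows with the same $u$ are opposite. The squared spectral norm is therefore $2N$. For a nonempty set $Y$ of columns, the squares of the row sums over $Y$ add up to at most $2N|Y|$. Hence all but at most $8N/|Y|$ rows of $B_k$ have at least $|Y|/4$ zeros and at least $|Y|/4$ ones in $Y$.

Let $F$ have $r$ rows. Choose $r$ rows of the submatrix one at a time. At each stage, partition the columns of the submatrix by their entries in the rows already chosen, and require the next row to split every part in the proportions above. There are at most $2^r$ parts, each with at least $4^{-r}\gamma N$ columns, so at most $8^{r+1}/\gamma$ rows are unsuitable. For large $N$ a choice is always available. At the end, each of the $2^r$ column patterns occurs at least $4^{-r}\gamma N$ times, so $F$ occurs. □

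Let $\sigma=(\sigma_1,\sigma_2)\in\{0,1\}^2$. The *$\sigma$-sum* of a list of matrices has those matrices as diagonal blocks, the entry $\sigma_1$ everywhere above the blocks, and $\sigma_2$ everywhere below. A *power* of $S$ is a $\sigma$-sum of copies of $S$. Fix a proper hereditary $Q$ and a choice of $\sigma$, and put
$$P=\{S:\text{ every power of }S\text{ lies in }Q\}.$$
The class $P$ is hereditary, is contained in $Q$, and is closed under taking powers.

A *system* consists of a list of matrices $G_1,G_2,\dots$, called *pieces*, and a set of *conflicts*. A conflict pairs a row of one piece with a column of another. For a set $Z$ of lines, let $G_e[Z]$ be the submatrix of $G_e$ on its lines in $Z$. The *value* of the system is
$$\mu=\max_Z\sum_e\operatorname{opt}_P(G_e[Z]),$$
where $Z$ ranges over the sets containing no conflicting pair.

**Lemma 2.** *Fix $\delta>0$ and a bound on the size of a piece. There is a constant $T$ such that, from a system with $\ell$ lines, one can construct in polynomial time a matrix $H$ having $T$ copies of each line, with these properties:*

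(i) *If $Z$ is conflict-free and every $G_e[Z]$ is, up to permutation, a submatrix of one fixed $S\in P$, then $\operatorname{opt}_Q(H)\ge T|Z|$.*

(ii) *$\operatorname{opt}_Q(H)\le T(\mu+\delta\ell)$.*

**Proof.** Fix $F\notin Q$ and take $T=2^{k+1}$ large. Form the $\sigma$-sum of $T$ copies of each piece. For each conflict, the copies of its row and the copies of its column determine a $T\times T$ block. Overwrite that block with $B_k$. These blocks are disjoint, and the result is $H$.

For (i), select all copies of the lines in $Z$. No overwritten entry is selected, so the selection is a permuted submatrix of a power of $S$.

For (ii), take a submatrix of $H$ in $Q$. Let $Z$ be the set of lines of which it uses at least $\delta T/2$ copies. Since the submatrix does not contain $F$, Lemma 1 shows that $Z$ is conflict-free. Discard the copies of lines outside $Z$, losing at most $\delta T\ell/2$.

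Now consider one piece. No entry between two of its copies was overwritten. If a subset of its lines induces a matrix outside $P$, then some power of that matrix is outside $Q$. Thus only boundedly many copies of the piece can have exactly that subset selected. There are finitely many possible pieces and subsets. Hence, for a constant $c$ independent of $T$, all but $c$ copies of each $G_e$ contribute at most $\operatorname{opt}_P(G_e[Z])$. The exceptional copies contribute at most $c\ell$ in all, which is at most $\delta T\ell/2$ for large $T$. □

### 2.2. The reduction

A *unique game* consists of a biregular bipartite graph with sides $U$ and $W$, a label set $\{1,\dots,L\}$, and a permutation $\pi_e$ of the labels for each edge. A labeling $\lambda$ satisfies $e=uw$ if $\pi_e(\lambda(u))=\lambda(w)$. We use the following equivalent form of the conjecture, due to Khot and Regev [11] (see also [2, 16]). For every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish these cases:

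*Yes:* Some labeling satisfies all edges meeting a set $U'\subseteq U$ with $|U'|\ge(1-\zeta)|U|$.

*No:* No labeling satisfies more than a fraction $\zeta$ of the edges.

By duplicating vertices we may assume that $|U|=|W|$.

We also use a consequence of a theorem of Dinur, Mossel and Regev [7, Theorem 3.1]. Let $\Theta$ be a symmetric, irreducible, aperiodic stochastic matrix on a finite set $\Sigma$, and give $\Sigma^L$ the uniform measure. For every $\delta>0$ there are $d$ and $\eta>0$, independent of $L$, with the following property. If $f,f':\Sigma^L\to[0,1]$ have means at least $\delta$ and $\langle f,\Theta^{\otimes L}f'\rangle=0$, then some coordinate has degree-$d$ influence at least $\eta$ on both functions. The degree-$d$ influences of a $[0,1]$-valued function sum to at most $d$.

Let $\Omega$ be a nonempty finite set and put $\Sigma=\Omega\cup\{*\}$. The elements of $U\times\Sigma^L$ and $W\times\Sigma^L$ are called *addresses*. Addresses $(u,a)$ and $(w,z)$ *clash* if there is an edge $e=uw$ such that, for every $r$, the symbols $a_r$ and $z_{\pi_e(r)}$ are equal or one of them is $*$. This construction and its analysis follow the long-code reductions of [2, 7].

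Given a set $X$ of addresses on one side, call a vertex *heavy* if $X$ contains at least a fraction $\delta$ of its addresses. Let $h(X)$ be the fraction of vertices on that side which are heavy.

**Lemma 3.** *Let $\zeta$ be sufficiently small in terms of $\delta$ and $|\Omega|$. In a No instance, if no address of $X\subseteq U\times\Sigma^L$ clashes with an address of $Y\subseteq W\times\Sigma^L$, then $h(X)+h(Y)\le1+\delta$.*

**Proof.** Put $\Theta(\omega,*)=\Theta(*,\omega)=1/|\Sigma|$ for $\omega\in\Sigma$, and $\Theta(\omega,\omega)=1-1/|\Sigma|$ for $\omega\in\Omega$. Let all other entries be zero. This matrix meets the hypotheses above.

Each vertex carries the indicator function of its addresses in $X$ or $Y$. Label it at random with one of the at most $d/\eta$ coordinates having degree-$d$ influence at least $\eta$, or arbitrarily if there is none.

Consider an edge with two heavy ends, and align the coordinates by $\pi_e$. Since there are no clashes, its two functions satisfy $\langle f,\Theta^{\otimes L}f'\rangle=0$. The edge is therefore satisfied with probability at least $(\eta/d)^2$. Such edges consequently form a fraction at most $\zeta(d/\eta)^2\le\delta$. By regularity, they form a fraction at least $h(X)+h(Y)-1$. □

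An *automorphism* of a matrix is a pair of row and column permutations preserving its entries. Call a matrix *transitive* if its automorphisms act transitively on the rows and also on the columns.

**Lemma 4.** *Let $G$ be a transitive $m_0\times n_0$ matrix, and let $V=\operatorname{opt}_P(G)$. Suppose that $G$ has a submatrix $S\in P$ with $xm_0$ rows and $yn_0$ columns, and that*
$$g=(x+y-1)\,\frac{m_0+n_0-V}{V}>0. \tag{1}$$
*Then $D(Q,g,\varepsilon)$ is UG-hard for all small $\varepsilon>0$.*

**Proof.** Since $x+y>1$, the matrix $S$ has a row and a column. Taking submatrices of its powers shows that $P$ contains all matrices without rows or without columns. Hence $V\ge\max(m_0,n_0)$.

Fix a small $\delta$. Let $\Omega$ list the automorphisms of $G$, each equally often, with $|\Omega|\ge1/\delta$. Let $S_\omega$ be the image of $S$ under $\omega$. By transitivity, each row belongs to exactly $x|\Omega|$ of the $S_\omega$, and each column to exactly $y|\Omega|$. Fix subsets $\Omega_R,\Omega_C\subseteq\Omega$ of these two sizes.

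For each line $l$ of $G$, choose a permutation $\tau_l$ of $\Sigma$ which fixes $*$ and maps $\{\omega:l\in S_\omega\}$ onto $\Omega_R$ if $l$ is a row, and onto $\Omega_C$ if $l$ is a column. It acts on $\Sigma^L$ coordinatewise.

Take a unique game with $\zeta\le\delta$ as in Lemma 3, and put $p=|W||\Sigma|^L$. Build the following system.

- For each $(w,z)\in W\times\Sigma^L$, include a copy of $G$. Its line $l$ receives the address $(w,\tau_l z)$.
- For each $(u,a)\in U\times\Sigma^L$, include $V-n_0$ *spare columns* and $V-m_0$ *spare rows*, all with address $(u,a)$. Each spare line is a piece by itself.
- A spare column conflicts with every row of a copy of $G$ whose address clashes with its own. A spare row conflicts in the same way with columns of copies of $G$.

The system has $pV$ rows and $pV$ columns.

*Yes case.* In the copy indexed by $(w,z)$, select $S_\omega$ if $\omega=z_{\lambda(w)}$ is not $*$, and select nothing otherwise. For $u\in U'$, select the spare columns at $(u,a)$ if $a_{\lambda(u)}\in\Omega\setminus\Omega_R$. Select the spare rows there if $a_{\lambda(u)}\in\Omega\setminus\Omega_C$.

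A selected row of a copy of $G$ has a symbol of $\Omega_R$ in coordinate $\lambda(w)$ of its address. All edges meeting $U'$ are satisfied, so this row conflicts with no selected spare column. The same argument applies to selected columns and spare rows. Thus Lemma 2(i) applies. The number of selected lines is at least
$$(1-\delta)^2p\,\bigl[xm_0+yn_0+(1-x)(V-n_0)+(1-y)(V-m_0)\bigr]=(1-\delta)^2(1+g)\,pV .$$

*No case.* Let $Z$ be conflict-free. Let $\rho$ be the fraction of copies of $G$ having no row in $Z$, and let $\rho'$ be the fraction having no column in $Z$.

Let $X$ be the set of addresses of spare columns in $Z$. Let $Y$ be the set of addresses of rows of copies of $G$ in $Z$. Each $\tau_l$ is a bijection. So, at a vertex $w$ which is not heavy, at most a fraction $m_0\delta$ of the copies have a row in $Z$. This gives $1-\rho\le h(Y)+m_0\delta$. By Lemma 3,
$$|X|/p\le h(X)+\delta\le\rho+(m_0+2)\delta .$$
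The spare columns therefore contribute at most $p(V-n_0)(\rho+O(\delta))$. Likewise, the spare rows contribute at most $p(V-m_0)(\rho'+O(\delta))$. The implied constants depend only on $G$.

A copy of $G$ contributes at most
$$V-(V-n_0)\,\mathbf 1[\text{no row in }Z]-(V-m_0)\,\mathbf 1[\text{no column in }Z].$$
Indeed, in the four cases this expression equals $V$, $n_0$, $m_0$ and $m_0+n_0-V\ge0$. On summing all contributions, the terms in $\rho$ and $\rho'$ cancel. Hence $\mu\le(1+O(\delta))pV$.

For small $\delta$, Lemma 2 now yields the required square matrix, of order $TpV$. □

### 2.3. Choosing the small matrix

**Proof of Theorem 1.** (a) We use a Ramsey-type theorem [1, 6]. For every $t$, a 0–1 matrix with sufficiently many distinct columns contains, up to permutation, one of three $t\times t$ matrices: the identity, its 0–1 complement, or the matrix with ones exactly on and above the diagonal.

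Since $Q$ is hereditary and has unbounded rank, it contains one of these three families in full. Each family consists of the powers of a $1\times1$ matrix, for $\sigma=(0,0)$, $(1,1)$ and $(1,0)$ respectively. Use the corresponding $\sigma$ to define $P$. In each case $P$ contains the $2\times2$ member of the family, and hence the column $(0,1)^{\mathsf T}$.

For $k\ge1$, let $B_k^-$ be the $N\times N/2$ submatrix of $B_k$ on the columns with $v_k=0$. It is $B_{k-1}$ with every row doubled. Put $B_0^-=(0,1)^{\mathsf T}$. Each term of the sequence
$$B_0^-,\ B_0,\ B_1^-,\ B_1,\ B_2^-,\ B_2,\ \dots$$
is a submatrix of the next.

The maps
$$(u,a)\mapsto(u+u_0,\ a+a_0),\qquad (v,b)\mapsto(v,\ b+u_0\cdot v+a_0)$$
are automorphisms of $B_k$ and act transitively on its rows. Symmetric maps act transitively on its columns. Doubling all rows preserves transitivity, so every term after the first is transitive.

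The *defect* of a matrix is its size minus its value of $\operatorname{opt}_P$. Call $B_k$ *bad* if its defect is at least $2N/7$. Call $B_k^-$ *bad* if its defect is at least $N/4$. The first term has defect zero. By Lemma 1, applied to some $F\notin Q$, the matrix $B_k$ is bad for large $k$.

Let $G$ be the first bad term. Let $S$ be a largest $P$-submatrix of the preceding term, obtained from that term by deleting $r$ rows and $c$ columns. We regard $S$ as a submatrix of $G$.

If $G=B_k$, then $r+c<N/4$, $x=1-r/N$ and $y=\frac12-c/N$. Formula (1) gives
$$g\ge\frac14\cdot\frac{2N/7}{12N/7}=\frac1{24}.$$

If $G=B_k^-$, then $r+c<N/7$, $x=\frac12-r/N$ and $y=1-2c/N$. In this case
$$g\ge\frac3{14}\cdot\frac{N/4}{5N/4}=\frac3{70}>\frac1{24}.$$
Lemma 4 applies in both cases.

(b) Take $\sigma=(0,0)$, so that $P=Q_s$. Let $G$ be the $2s\times s$ all-ones matrix, and let $S$ be an $s\times s$ submatrix. A submatrix of $G$ in $Q_s$ has either no column or at most $s$ rows, so $V=2s$. With $x=1/2$ and $y=1$, formula (1) gives $g=1/4$.

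(c) Again take $\sigma=(0,0)$, so that $P=Q_{s,s}$. Split a set $\Omega$ of even size at least $1/\delta$ into halves $\Omega_R$ and $\Omega_C$. Let $\tau$ be a permutation exchanging the halves and fixing $*$. Choose the game and $p$ as in Lemma 4.

For each $(w,z)$ include a $2s\times s$ all-ones piece. Give $s$ of its rows the address $(w,z)$ and the other $s$ the address $(w,\tau z)$. For each $(u,a)$ include an $s\times2s$ all-ones piece, and divide its columns in the same way between $(u,a)$ and $(u,\tau a)$. The other lines have no address. A row and a column conflict if their addresses clash. There are $3sp$ rows and $3sp$ columns.

In the Yes case, select all lines without an address. Select the addressed rows whose address has a symbol of $\Omega_R$ at $\lambda(w)$. For $u\in U'$, select the addressed columns whose address has a symbol of $\Omega_C$ at $\lambda(u)$. This selection is conflict-free and has $(4-O(\delta))sp$ lines. It meets each piece in a submatrix of the $s\times s$ all-ones matrix.

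In the No case, let $Z$ be conflict-free, and let $X$ and $Y$ be the sets of addresses of its columns and rows. A piece contributes at most $2s$, and at most $s$ if none of its addressed lines is in $Z$. By Lemma 3 the total is at most
$$sp\,\bigl(2+h(X)+h(Y)+4\delta\bigr)\le(3+5\delta)sp .$$
Lemma 2 completes the proof. □

## 3. Algorithms

We now return to $M(\mathrm{GN}_{R,C})$. Let $N_j$ be the set of rows with a one in column $j$, and write $a^+=\max(a,0)$. Consider the relaxation

$$\max\ \sum_i x_i+\sum_j y_j\qquad\text{s.t.}\quad \sum_{i\in N_j}(x_i+y_j-1)^+\le2y_j\ \text{ for all }j,\qquad 0\le x_i,y_j\le1. \tag{2}$$

With one extra variable per nonzero, (2) is a linear program. The incidence vector of every GN submatrix is feasible for it.

**Theorem 2.** *A deterministic polynomial algorithm finds a GN submatrix whose size is at least $0.72$ times the value of* (2), *and hence at least $0.72$ times the maximum.*

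The algorithm rounds (2) to a submatrix which may be infeasible, and then repairs it. The cost of repair is controlled by an inequality in the spirit of the transversal bounds of Chvátal and McDiarmid [5].

Its proof uses a theorem of Gallai [8]. For a set $A$ of vertices of a graph, an *$A$-path* joins two distinct vertices of $A$ and has no interior vertex in $A$. A largest family of vertex-disjoint $A$-paths can be found in polynomial time by matching. Its cardinality is
$$\min_X\Bigl(|X|+\sum_K\bigl\lfloor |K\cap A|/2\bigr\rfloor\Bigr), \tag{3}$$
where $X$ ranges over vertex sets and $K$ over the components left after removing $X$.

**Lemma 5.** *A matrix with $m$ rows and $k_j$ ones in column $j$ can be made GN, in polynomial time, by deleting at most $\frac13m+\frac29\sum_j(k_j-2)^+$ lines.*

**Proof.** Call column $j$ *overfull* if $k_j\ge3$. Give it $2(k_j-2)$ credits, and give 3 credits to every row meeting an overfull column. It suffices to pay 9 credits for each deletion. Apply the following rules as long as possible, giving priority to the first.

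1. If a row meets three or more overfull columns, delete it. The total credit falls by at least $3+6=9$.
2. If two columns have supports $\{i_1,i_2,i_3\}$ and $\{i_1,i_2,i_3,i_4\}$, delete rows $i_1$ and $i_4$. Rows $i_2$ and $i_3$ then meet no overfull column. The total credit falls by at least $12+6=18$.

Each row now meets at most two overfull columns. Form a multigraph whose vertices are the columns with three or four ones, and whose edges are the rows meeting two such columns. Let $A$ be the set of columns with three ones. Find a largest family of disjoint $A$-paths. Delete the rows on these paths, and delete every overfull column not on a path.

Each end of a path loses a one and each interior column loses two, so the result is GN. The number of deletions is the number of overfull columns minus the number of paths. Let $X$ attain (3). We may then charge one deletion to each column with at least five ones, none to $X$, and $\lceil a/2\rceil+b$ to each component $K$. Here $a$ and $b$ count the columns of $K$ with three and four ones, respectively.

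A column with at least five ones pays with its own credits, which number at least 6, and with $3/5$ of a credit from each of its rows.

For a component $K$, let $o$ be the number of rows meeting exactly one of its columns. These rows meet no other component, and each retains at least $12/5$ credits. Another $(3a+4b-o)/2$ rows meet two columns of $K$. So $K$ has at least
$$2a+4b+\tfrac32(3a+4b-o)+\tfrac{12}5o=\tfrac{13}2a+10b+\tfrac9{10}o$$
credits. This suffices when $a$ is even. For odd $a$ we need $2a+b+\frac9{10}o\ge\frac92$, which is clear if $a\ge3$.

Suppose that $a=1$. Then $o$ is odd, which settles the case $b\ge2$. If $b=0$, then $o=3$. If $b=1$, then $o\ge3$, because the second rule does not apply. The inequality holds in every case. □

For $0<t\le1$ and $p\in[0,1]^m$, define
$$f_t(p)=\frac23\sum_i p_i+\sum_{j:\,y_j\ge t}\Bigl(1-\frac1{27}\sum_{\substack{i,i'\in N_j\\ i\ne i'}}p_ip_{i'}\Bigr),$$
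where the inner sum is over ordered pairs. Put $d_i=1-x_i$ and $\psi(v)=\min\{1,\sqrt{v^+}\}$. Let $p_i(t)=\psi(t/d_i-1)$, with $p_i(t)=1$ if $d_i=0$.

**Algorithm GNLP**

*Input:* A nonempty $m\times n$ incidence matrix $H$.

*Output:* A GN submatrix of $H$.

*Step 0. 'Relaxation'.* Solve (2). Put $q=3000(m+n+nm^2)$.

*Step 1. 'Column Selection'.* Choose $t\in\{1/q,2/q,\dots,1\}$ to maximize $f_t(p(t))$, computing each $p_i(t)$ in $[0,1]$ to within $1/q$. Keep the columns with $y_j\ge t$.

*Step 2. 'Row Selection'.* Starting from $p(t)$, set each coordinate in turn to 0 or 1 without decreasing $f_t$. Keep the rows set to 1.

*Comment:* This is possible because $f_t$ is affine in each coordinate.

*Step 3. 'Repair'.* Apply Lemma 5 to the selected submatrix.

*Step 4. 'Termination'.* Return the result, or all $m$ rows with no column if that is larger.

**End of Algorithm GNLP**

**Proof of Theorem 2.** Every integer $k\ge0$ satisfies $(k-2)^+\le k(k-1)/6$. By Lemma 5, the size obtained in Step 3 is therefore at least the value of $f_t$ after Step 2. We bound the average of $f_t(p(t))$ over $t\in(0,1]$.

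For the rows, $\int_0^\infty(1-\psi)=1/3$ gives
$$\int_0^1p_i(t)\,dt\ge x_i-\frac{d_i}3=\frac43x_i-\frac13. \tag{4}$$

Next fix a column with $y=y_j>0$, and put $z_i=(1-d_i/y)^+$ for $i\in N_j$. Constraint (2) says that $\sum z_i\le2$. Rows with $z_i=0$ have $p_i(t)=0$ for $t\le y$, and we omit them. For the others we claim that
$$\int_0^yp_i(t)^2\,dt\le\frac{25}{16}\cdot\frac{y\,z_i^2}{2-z_i}. \tag{5}$$
This is clear if $d_i=0$. Otherwise put $v=y/d_i-1$, so that $z_i=v/(1+v)$. Then (5) becomes
$$\int_0^v\psi^2\le\frac{25}{16}\cdot\frac{v^2}{2+v}.$$
For $v\le1$ the left side is $v^2/2$, and the inequality holds. For $v\ge1$ the left side is $v-\frac12$, and the inequality is equivalent to $(\frac34v-1)^2\ge0$. This proves (5).

Now $2p_ip_{i'}\le(z_{i'}/z_i)p_i^2+(z_i/z_{i'})p_{i'}^2$. Summing over pairs and using (5), we get
$$\int_0^y\sum_{i\ne i'}p_ip_{i'}\,dt\le\sum_i\frac{2-z_i}{z_i}\int_0^yp_i^2\,dt\le\frac{25}{16}\,y\sum_iz_i\le\frac{25}8\,y .$$
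Together with (4), this yields
$$\int_0^1f_t(p(t))\,dt\ge\frac89\sum_ix_i-\frac29m+\frac{191}{216}\sum_jy_j .$$

The integrand has at most $m+n+nm^2$ terms. Each is a product of at most three monotone $[0,1]$-valued functions, with a coefficient of absolute value at most 1. Each term thus has total variation at most 3. Consequently the grid in Step 1 loses at most $0.001$, and rounding the $p_i(t)$ loses at most another $0.001$.

The size returned is at least $9/11$ times the size from Step 3, plus $2m/11$. It is therefore at least
$$\frac8{11}\sum_ix_i+\frac{191}{264}\sum_jy_j-0.002 .$$
Both coefficients exceed $0.723$, and the value of (2) is at least 1. The theorem follows. □

## 4. Conclusion

Under the Unique Games Conjecture, the dichotomy behind the NP-completeness of GN extraction has a uniform gap. A proper hereditary class either permits exact extraction in polynomial time or makes every fixed ratio above 96% NP-hard. We do not claim that 96% is the best universal constant.

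For generalized networks, assuming also that $\mathrm P\ne\mathrm{NP}$, the best polynomial-time ratio lies between 0.72 and 0.8. Its exact value remains open. Algorithm GNLP has not been tested computationally.
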